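# DIMENSION-FREE MEAN-SQUARE APPROXIMATION OF DIVERGENCE-FREE FIELDS BY FEW GRADIENTS, WITH APPLICATION TO SELF-SUPERVISED DENOISING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Known general representations of divergence-free fields on $\mathbb R^n$ use the gradients of at least $n-1$ scalar potentials. We show that the number needed for mean-square approximation depends on smoothness and not on dimension. For every data distribution, $q$ gradients multiplied by constant skew-symmetric matrices approximate a smooth divergence-free field with squared error $O(q^{-m})$, relative to a weighted Sobolev norm of order $m$. The constant depends only on $m$, and the rate is optimal when $n>400q$. Polynomial fields of degree $d$ are represented exactly with at most $d+2$ gradients, and we find the minimal number for fixed matrices. Finally, we consider bounded images under Gaussian noise whose unknown variance has a density of bounded variation on a compact positive interval. For every such image prior, minimizing the population self-supervised loss with $q$ gradients and then reinjecting the signal attains the supervised Bayes risk per pixel up to $O(1/\min(q,n))$, plus the error of a scalar noise-level estimate.

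## 1 INTRODUCTION

A vector field $f:\mathbb R^n\to\mathbb R^n$ with Jacobian $J_f$ is divergence-free if

$$\forall y\in\mathbb R^n,\qquad \operatorname{div}f(y)=\operatorname{tr}J_f(y)=0.$$

In physics, this equation expresses incompressibility. In imaging, it allows a Gaussian denoiser to be trained without clean data and without the noise level (Herbreteau & Meunier, 2026). The dimension is then the number of pixels, and the main difficulty is the cost of enforcing the equation exactly.

A standard way to enforce it is to write

$$f=\sum_{k=1}^q A_k\nabla\psi_k, \tag{1}$$

with constant skew-symmetric matrices $A_k$ and scalar potentials $\psi_k$. Each term is divergence-free and costs one backward pass. The general representation of Herbreteau & Meunier (2026) has order $n^2$ terms. That of Anonymous (2027), which is our starting point, has order $n$ terms. Both numbers are too large for images. The first work therefore keeps only a few terms, and the second restricts its potentials through a blind-spot assumption. It has remained unclear how much expressivity a cheap, exactly divergence-free network must give up.

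In this paper, we quantify the loss caused by keeping $q$ terms in (1), and find that it can be bounded independently of $n$. Our contributions are:

1. A dimension-free bound $O(q^{-m})$ on the mean squared error, relative to a weighted Sobolev norm of order $m$, valid for every data distribution (Theorem 1). A matching lower bound holds under the Gaussian distribution when $n>400q$, even if the matrices are adapted to the field (Theorem 2).
2. The exact number of fixed matrices needed to represent all divergence-free polynomial fields of degree at most $d$ (Theorem 3).
3. An exactly divergence-free architecture built on an arbitrary smooth backbone, with a population denoising guarantee for every bounded image prior, under the noise model of Assumption 1 (Theorem 4).

## 2 RELATED WORK

**Representing divergence-free fields.** Feng & Shang (1995) split any divergence-free field into $n-1$ planar Hamiltonian fields. Splittings of polynomial fields into explicitly integrable pieces were studied by McLachlan et al. (2008) and Xue & Zanna (2012). In learning, Richter-Powell et al. (2022) use a full skew-symmetric matrix of potentials, and He et al. (2026) obtain rates in the number of neurons for such potentials. Sun (2026) uses $n-1$ transverse Fourier components. We know of no earlier error bound for (1) with $q$ independent of $n$.

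**Self-supervised denoising.** Blind-spot estimators (Batson & Royer, 2019) are divergence-free, but ignore the pixel being denoised. UNSURE (Tachella et al., 2025) constrains only the expected divergence. Its optimum is a step along the score, and its authors also consider an image-wise step size, which we use as a comparison field. Related corrections appear in message passing (Ma & Ping, 2017). Kadkhodaie et al. (2026) analyze the supervised noise-blind denoiser for priors of low intrinsic dimension. Theorem 4 treats the pointwise constraint, at a fixed number of gradients, with no assumption on intrinsic dimension.

**Techniques.** Our upper bound uses Maurey's sampling argument, familiar from Barron (1993), in a form related to randomized trace estimation (Hutchinson, 1989). The lower bound follows the sign-counting method of Warren (1968) and Maiorov (1999). The bundle map in Theorem 3 is classical in algebraic geometry. Tanturri (2014) makes closely related cohomology computations, in which the parity of $n$ also appears.

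## 3 THEORY

Throughout, $n\ge2$ and $\|\cdot\|$ is the Euclidean norm of a vector, matrix or tensor. For a tuple $A=(A_1,\dots,A_q)$ of real skew-symmetric matrices, $\mathcal H(A)$ is the set of fields (1) with $\psi_k\in C^\infty(\mathbb R^n)$. The union over all such tuples is $\mathcal H_q$. Proofs are in Appendix B.

### 3.1 THE APPROXIMATION ERROR DOES NOT DEPEND ON THE DIMENSION

Let $\nabla^jf$ be the tensor of all $j$-th partial derivatives of $f$. For a probability measure $\mu$, define

$$\rho(y)=\frac{\|y\|}{\sqrt n},\qquad \|f\|_{m,\mu}^2=\sum_{j=0}^m\int\rho^{2j}\,\|\nabla^jf\|^2\,d\mu .$$

The weight $\rho$ is the root-mean-square pixel value.

A *random signed matching* is a matrix $S$ drawn as follows. Choose $\lfloor n/2\rfloor$ disjoint pairs of indices uniformly at random. For each pair $\{i,j\}$, set $S_{ij}=-S_{ji}=\pm1$ with an independent fair sign. All other entries are zero.

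**Theorem 1.** *Let $m,q\ge1$, let $\mu$ be any probability measure on $\mathbb R^n$, and let $f\in C^\infty(\mathbb R^n,\mathbb R^n)$ be divergence-free. Then*

$$\inf_{h\in\mathcal H_q}\int\|f-h\|^2\,d\mu\le\frac{C_m}{q^m}\,\|f\|_{m,\mu}^2,\qquad C_m=(32m)^m\big((m+1)!\big)^2 .$$

*For $m\le q\le n$, the bound holds in expectation when the matrices are independent random signed matchings, drawn without knowledge of $f$ or $\mu$.*

For example, if $f$ is $L$-Lipschitz, then $\|f\|^2_{1,\mu}\le\int(\|f\|^2+L^2\|y\|^2)\,d\mu$. When $L$ and the pixel values are of order one, a squared error $\varepsilon$ per pixel thus requires $O(1/\varepsilon)$ gradients, whatever the size of the image.

Learning the matrices cannot improve the worst-case rate.

**Theorem 2.** *Let $q\ge1$ and $n>400q$, and let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$. There is a nonzero divergence-free polynomial field $f$ such that, for all $m\ge1$,*

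$$\inf_{h\in\mathcal H_q}\int\|f-h\|^2\,d\gamma\ge\frac{c_m}{q^m}\,\|f\|_{m,\gamma}^2,\qquad c_m=\frac1{4(m+1)\,2400^m}.$$

### 3.2 FIELDS OF DEGREE $d$ NEED AT MOST $d+2$ GRADIENTS

Polynomial fields give an elementary explanation of why few terms suffice. Put $B_i=e_ie_{i+1}^\top-e_{i+1}e_i^\top$, with indices modulo $n$. Theorem 2 of Anonymous (2027) states that every smooth divergence-free field has the form $f=\sum_{i=1}^nB_i\nabla g_i$ with smooth $g_i$. If $f$ has degree at most $d$, we may replace each $g_i$ by its Taylor polynomial $\sum_{|\alpha|\le d+1}g_{i,\alpha}y^\alpha$.

For a given $\alpha$, the vector $B_i\nabla y^\alpha$ vanishes unless $y^\alpha$ involves $y_i$ or $y_{i+1}$. This leaves at most $2d+2$ indices $i$. By interpolation, there are numbers $\psi_{k,\alpha}$ with $\sum_{k=1}^{2d+2}i^{k-1}\psi_{k,\alpha}=g_{i,\alpha}$ at these indices. Hence

$$f=\sum_{k=1}^{2d+2}\Big(\sum_{i=1}^n i^{k-1}B_i\Big)\nabla\Big(\sum_\alpha\psi_{k,\alpha}y^\alpha\Big).$$

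The $n$ potentials have been compressed into $2d+2$, much as sparse Jacobians are compressed by Newsam & Ramsdell (1983). The optimal number is about half of this.

**Theorem 3.** *Let $d\ge0$. The least $q$ for which a single space $\mathcal H(A_1,\dots,A_q)$ contains all divergence-free polynomial fields of degree at most $d$ is*

$$q^*(n,d)=\begin{cases}\min(n-1,\ d+1)&\text{if } n+d \text{ is even},\\ \min(n-1,\ d+2)&\text{if } n+d\text{ is odd}.\end{cases}$$

*Almost every tuple of $q^*(n,d)$ skew-symmetric matrices has this property.*

**Remark.** With fixed matrices, $n-1$ terms are therefore necessary to represent all smooth divergence-free fields exactly. Among polynomial fields, only those of degree comparable to $n$ or larger require that many.

## 4 DIVERGENCE-FREE ARCHITECTURE

Let $g\in C^\infty(\mathbb R^n,\mathbb R^n)$ be any backbone, such as a U-Net with smooth activations. Draw independent random signed matchings $S_1,\dots,S_q$ once, and define

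$$T_qg(y)=\frac1q\sum_{k=1}^qS_k\nabla_y\langle S_ky,\,g(y)\rangle=\frac1q\sum_{k=1}^q\Big(S_kS_k^\top g(y)+S_kJ_g(y)^\top S_ky\Big). \tag{2}$$

This field is exactly divergence-free for every draw. It costs one forward pass, $q$ vector–Jacobian products and $O(qn)$ further operations. The idea of deriving all potentials from one backbone is due to Herbreteau & Meunier (2026). The particular choice (2) is motivated by its mean,

$$\mathbb E\,T_qg(y)=\kappa\big((n-1)g(y)+J_g(y)y-\operatorname{div}g(y)\,y\big),\qquad \kappa=\frac{2\lfloor n/2\rfloor}{n(n-1)} .$$

On average, (2) cancels the divergence of $g$ without computing it. It changes $g$ little when that divergence is already small.

**Proposition 1.** *Let $\bar q=\min(q,n)$. At every point $y$,*

$$\mathbb E\|T_qg-g\|^2\le\frac{2\|g\|^2}n+\rho^2\Big(\frac{20\|J_g\|^2}{\bar q}+\frac{16(\operatorname{div}g)^2}n\Big).$$

## 5 APPLICATION TO SELF-SUPERVISED DENOISING

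### 5.1 GAUSSIAN NOISE OF UNKNOWN LEVEL

We observe $y=x+\sigma z$, where $z\sim\mathcal N(0,I)$ and $x,\sigma,z$ are independent.

**Assumption 1.** *The image satisfies $\|x\|^2\le bn$ almost surely. The variance $\tau=\sigma^2$ has a density that vanishes outside $[\tau_-,\tau_+]\subset(0,\infty)$ and has total variation at most $\beta$ on $\mathbb R$.*

This covers every prior on $[0,1]^n$ with $\sigma$ uniform on a compact positive interval. Training minimizes

$$\mathcal L(f)=\mathbb E\|f(y)-y\|^2,$$

which involves neither $x$ nor $\sigma$. The benchmark is the best supervised estimator based on $y$, whose risk is $\mathrm{MMSE}=\mathbb E\|\mathbb E[x|y]-x\|^2$.

### 5.2 SIGNAL REINJECTION APPROACHES THE BAYES RISK

Anonymous (2027) improves a trained field $f$ by returning $cy+(1-c)f(y)$, with one coefficient $c$ per image. We choose this coefficient by a rule of James & Stein (1961) type. Given an estimate $\hat v(y)$ of $v(y)=\mathbb E[\sigma^2|y]$, set

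$$\hat x=y-\hat v(y)\,\min\Big(\frac1{\tau_-},\ \frac n{\|y-f(y)\|^2}\Big)\big(y-f(y)\big). \tag{3}$$

**Theorem 4.** *Suppose Assumption 1 holds, and let $q\ge1$ and $\varepsilon\ge0$. For each draw of the matchings, let $f$ be a smooth divergence-free field with*

$$\mathcal L(f)\le\inf_{g\in C^\infty}\mathcal L(T_qg)+n\varepsilon .$$

*Then, with expectations also taken over the matchings,*

$$\frac1n\Big(\mathbb E\|\hat x-x\|^2-\mathrm{MMSE}\Big)\le C\Big(\frac1{\min(q,n)}+\varepsilon+\mathbb E(\hat v-v)^2\Big),$$

*where $C$ depends only on $b,\tau_-,\tau_+$ and $\beta$.*

**Remarks.** 1) Up to the stated error, a field learned from noisy data with a fixed number of backward passes determines the supervised denoiser, except for the single number $v(y)$. The last term is at most $\mathbb E(\hat v-\sigma^2)^2$, so any noise-level estimator can be used. 2) Blind-spot training can lose much more. For independent uniform $\pm1$ pixels, the best blind-spot estimator is zero, and reinjection can only return a multiple of $y$.

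## 6 CONCLUSION

For mean-square approximation of divergence-free fields, the number of gradients needed is governed by smoothness. We determined the optimal dimension-free rate on weighted Sobolev classes, and the exact count for polynomial fields with fixed matrices. Under Assumption 1, the same construction brings self-supervised denoising within $O(1/\min(q,n))$ of the supervised optimum per pixel, up to training error and noise-level estimation.

## A LIMITATIONS

We count gradient evaluations and do not bound network size or sample size. For $m\ge2$, the potentials in Theorem 1 involve derivatives of $f$ up to order $m-1$. Random matchings are not translation-equivariant. The constants are not optimized, and we report no experiments.

Theorem 2 concerns general divergence-free fields, and we do not claim that the rate in Theorem 4 is optimal. Theorem 4 excludes Poisson noise, a deterministic noise level, and noise levels approaching zero. It takes $\hat v$ as given; see Shen (2026) on estimating the noise level.

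## B PROOFS

### B.1 UPPER BOUNDS

For $q$ independent random signed matchings, define

$$Z=\frac1q\sum_k(I-S_kS_k^\top),\qquad\Theta(M)=\frac1q\sum_kS_kM^\top S_k .$$

By (2),

$$g-T_qg=Zg-\Theta(J_g)\,y. \tag{4}$$

**Lemma 1.** *For every $w\in\mathbb R^n$ and $M\in\mathbb R^{n\times n}$,*

$$\mathbb E\|Zw\|^2\le\frac{\|w\|^2}n,\qquad\mathbb E\|\Theta(M)w\|^2\le\frac{\|w\|^2}n\Big(\frac{10\|M\|^2}{\bar q}+\frac{8(\operatorname{tr}M)^2}n\Big).$$

*Proof.* The matrix $I-SS^\top$ vanishes for even $n$. For odd $n$, it projects onto one uniformly random coordinate. The first bound follows by convexity.

A given pair is matched with probability $\kappa\le2/n$. Independence of the signs gives $\mathbb E[S_{ij}S_{kl}]=\kappa(\delta_{ik}\delta_{jl}-\delta_{il}\delta_{jk})$. Therefore

$$\mathbb E[SM^\top S]=\kappa\big(M-(\operatorname{tr}M)I\big),\qquad\mathbb E[Sww^\top S^\top]=\kappa\big(\|w\|^2I-ww^\top\big).$$

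Put $X=SM^\top Sw$. Since $S$ has operator norm one,

$$\|\mathbb EX\|^2\le2\kappa^2\|w\|^2\big(\|M\|^2+(\operatorname{tr}M)^2\big),\qquad\mathbb E\|X\|^2\le\mathbb E\|M^\top Sw\|^2\le\kappa\|w\|^2\|M\|^2 .$$

The average of $q$ independent copies of $X$ has second moment at most $\|\mathbb EX\|^2+\mathbb E\|X\|^2/q$. □

*Proof of Proposition 1.* Apply Lemma 1 to the two terms of (4), using $\|w-w'\|^2\le2\|w\|^2+2\|w'\|^2$. □

*Proof of Theorem 1.* If $q>n$, then $f\in\mathcal H_q$ by the representation recalled in Section 3.2. If $q<m$, take $h=0$. Assume now that $m\le q\le n$, and let $\ell=\lfloor q/m\rfloor\ge q/(2m)$.

Let $T^{(1)},\dots,T^{(m)}$ be independent copies of $T_\ell$. Define

$$f^{(0)}=f,\qquad f^{(t)}=f^{(t-1)}-T^{(t)}f^{(t-1)} .$$

Every $f^{(t)}$ is smooth and divergence-free. The field $h=f-f^{(m)}$ has the form (1) with $m\ell\le q$ terms. It remains to bound $f^{(m)}$.

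Fix $y$, and put $N_{t,j}=(\mathbb E\|\nabla^jf^{(t)}(y)\|^2)^{1/2}$. Write $g=f^{(t-1)}$. For an ordered list of indices $I=(i_1,\dots,i_j)$, let $I_r$ be the list with its $r$-th entry removed. Differentiating (4) gives

$$\partial_If^{(t)}=Z\,\partial_Ig-\Theta(J_{\partial_Ig})\,y-\sum_{r=1}^j\Theta(J_{\partial_{I_r}g})\,e_{i_r}, \tag{5}$$

where $Z$ and $\Theta$ belong to $T^{(t)}$ and are independent of $g$. Derivatives of a divergence-free field are divergence-free, so every Jacobian in (5) is traceless.

Apply Lemma 1 conditionally on $g$, and sum the squares over $I$. The first term contributes at most $N_{t-1,j}^2/\ell$. The second contributes at most $10\rho^2N_{t-1,j+1}^2/\ell$. Each of the last $j$ terms contributes at most $10N_{t-1,j}^2/\ell$, because the sum over $i_r$ cancels the factor $\|e_{i_r}\|^2/n$. By the triangle inequality, $M_{t,j}=\rho^jN_{t,j}$ satisfies

$$M_{t,j}\le\frac4{\sqrt\ell}\big((j+1)M_{t-1,j}+M_{t-1,j+1}\big).$$

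Hence

$$\max_{j\le m-t}M_{t,j}\le\frac{4(m-t+2)}{\sqrt\ell}\max_{j\le m-t+1}M_{t-1,j}.$$

Combining these bounds for $t=1,\dots,m$ yields

$$\mathbb E\|f^{(m)}(y)\|^2\le\Big(\frac{16}\ell\Big)^m\big((m+1)!\big)^2\sum_{j=0}^m\rho(y)^{2j}\|\nabla^jf(y)\|^2 .$$

Integrating against $\mu$ proves the bound in expectation, and therefore for some draw. □

### B.2 LOWER BOUND

Let $\mathcal P_d$ be the space of homogeneous polynomials of degree $d$ in $\xi\in\mathbb R^n$. Give it the inner product in which monomials are orthogonal and $\xi^\alpha$ has squared norm $\alpha!$. The adjoint of $\partial_i$ is then multiplication by $\xi_i$. Define

$$V_d=\{F\in\mathcal P_d^n:\operatorname{div}F=0\},\qquad W_d(A)=\Big\{\sum_kA_k\nabla\psi_k:\psi_k\in\mathcal P_{d+1}\Big\}\subseteq V_d .$$

Taking adjoints gives their orthogonal complements in $\mathcal P_d^n$:

$$V_d^\perp=\{\phi(\xi)\,\xi:\phi\in\mathcal P_{d-1}\},\qquad W_d(A)^\perp=\{X:X(\xi)^\top A_k\xi\equiv0\text{ for all }k\}. \tag{6}$$

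Here $\mathcal P_{-1}=\{0\}$. The first identity appears in Dullin & Meiss (2007).

*Proof of Theorem 2.* Let $d=400q$, so that $d\le n-1$.

**Step 1: reduction to polynomials.** Write $\gamma$ also for the Gaussian density, and let $\mathrm{He}\,P=\gamma^{-1}P(-\partial)\gamma$. This map sends monomials to products of Hermite polynomials. It commutes with each $\partial_i$ and maps $\mathcal P_d$ isometrically into $L^2(\gamma)$.

Let $h=\sum_kA_k\nabla\psi_k$ lie in $L^2(\gamma)$, and let $X\in W_d(A)^\perp$. For $\chi\in C_c^\infty(\mathbb R^n)$, integration by parts and (6) give

$$\int\langle h,X(-\partial)\chi\rangle\,dy=\sum_k\int\psi_k\,\big(X^\top A_k\xi\big)(-\partial)\chi\,dy=0 .$$

Take $\chi(y)=\eta(y/t)\gamma(y)$, where $\eta\in C_c^\infty$ equals one near the origin. As $t\to\infty$, the field $\gamma^{-1}X(-\partial)\chi$ converges pointwise to $\mathrm{He}\,X$ and is dominated by a fixed polynomial. Hence $h$ is orthogonal to $\mathrm{He}\,X$.

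The projection of $h$ onto $\mathrm{He}\,\mathcal P_d^n$ therefore lies in $\mathrm{He}\,W_d(A)$. For all $F\in V_d$ and $h\in\mathcal H(A)$, it follows that

$$\|\mathrm{He}\,F-h\|_{L^2(\gamma)}\ge\operatorname{dist}(F,W_d(A)). \tag{7}$$

**Step 2: a field far from every $W_d(A)$.** Let $D'=\dim\mathcal P_{d+1}$. The divergence maps $\mathcal P_d^n$ onto $\mathcal P_{d-1}$, so

$$D:=\dim V_d=n\binom{n+d-1}d-\binom{n+d-2}{d-1}=\frac{(d+1)(n-1)}{n+d-1}\,D' .$$

In an orthonormal basis of $V_d$, the coordinates $P_1,\dots,P_D$ of $\sum_kA_k\nabla\psi_k$ are polynomials of degree at most two in $(A,\psi)$. Introduce one more real variable $t$. The total number of variables is

$$N=qD'+q\binom n2+1\le2qD',\qquad\text{so}\qquad\frac ND\le2q\Big(\frac1{d+1}+\frac1{n-1}\Big)\le\frac1{100}.$$

Warren's theorem states that $D\ge N$ real polynomials of degree at most two in $N$ variables attain at most $(8eD/N)^N$ sign vectors in $\{\pm1\}^D$. This bound increases with $N\le D$. The polynomials $P_j+t$ thus attain at most $(800e)^{D/100}\le2^{0.12D}$ such sign vectors.

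A Hamming ball of radius $D/4$ has at most $2^{0.82D}$ elements. Hence some $F\in\{\pm1\}^D$ differs from every attained sign vector in at least $D/4$ places.

Fix $(A,\psi)$. For small $t>0$, none of the $P_j+t$ vanishes, and so $\sum_j(F_j-P_j-t)^2\ge D/4$. Let $t\to0$ and view $F$ as an element of $V_d$. We obtain $\operatorname{dist}(F,W_d(A))^2\ge D/4$ for every $A$. By (7), the divergence-free field $f=\mathrm{He}\,F/\sqrt D$ satisfies

$$\int\|f\|^2d\gamma=1,\qquad\inf_{h\in\mathcal H_q}\int\|f-h\|^2d\gamma\ge\frac14 .$$

**Step 3: its Sobolev norm.** Let $G$ be a tensor-valued polynomial of degree at most $d$. Its Hermite expansion gives $\int\|\nabla G\|^2d\gamma\le d\int\|G\|^2d\gamma$. Gaussian integration by parts then yields

$$\int\|y\|^2\|G\|^2d\gamma=\int\big(n\|G\|^2+2\langle G,(y\cdot\nabla)G\rangle\big)d\gamma\le(n+2d)\int\|G\|^2d\gamma+\frac12\int\|y\|^2\|G\|^2d\gamma .$$

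Since $d\le n$, we get $\int\rho^2\|G\|^2d\gamma\le6\int\|G\|^2d\gamma$. Apply this to $G=(y/\sqrt n)^{\otimes r}\otimes\nabla^jf$ for $r=0,\dots,j-1$. It follows that $\int\rho^{2j}\|\nabla^jf\|^2d\gamma\le(6d)^j$. Hence $\|f\|_{m,\gamma}^2\le(m+1)(2400q)^m$. □

### B.3 EXACT REPRESENTATION

We work on the complex projective space $\mathbb P^{n-1}$, with tangent bundle $\mathcal T$ and bundles of forms $\Omega^j$. We use three classical results.

- **Generic degeneracy** (see Tanturri, 2014, Theorem 1). Let $\mathcal E$ be a bundle of rank $e\ge q$ with globally generated dual. A general map $\varphi:\mathcal E\to\mathcal O^q$ fails to be surjective on a locus that is empty or has codimension $e-q+1$.
- **Buchsbaum–Rim complex** (Eisenbud, 1995, Theorem A2.10). In that situation, if $q<e$, there is an exact sequence $0\to\mathcal C_{e-q-1}\to\dots\to\mathcal C_0\to\ker\varphi\to0$. Here $\mathcal C_i$ is a direct sum of $\binom{q+i-1}i$ copies of $\Lambda^{q+1+i}\mathcal E$.
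- **Bott's formula** (Bott, 1957). For $0\le j\le n-1$, the group $H^l(\Omega^j(k))$ is nonzero exactly in three cases: (a) $l=0$ and $k>j$; (b) $l=j$ and $k=0$; (c) $l=n-1$ and $k<j-n+1$.

*Proof of Theorem 3.* For $n=2$, one stream function suffices. Let $n\ge3$ and $1\le q\le n-1$.

By Taylor expansion, $\mathcal H(A)$ contains all divergence-free fields of degree at most $d$ if and only if $W_{d'}(A)=V_{d'}$ for every $d'\le d$. Each equality is a maximal-rank condition, hence Zariski open in $A$. It therefore holds either for a general complex tuple and almost every real tuple, or for no tuple. It suffices to decide whether $W_d(A)=V_d$ for a general complex tuple.

By the Euler sequence, $H^0(\mathcal T(d-1))$ is the complexification of $\mathcal P_d^n/\{\phi(\xi)\xi\}$. Since $\xi^\top A_k\xi=0$, the formula $X\mapsto(X^\top A_k\xi)_{k\le q}$ defines a map

$$\varphi:\mathcal E=\mathcal T(-2)\longrightarrow\mathcal O^q .$$

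Let $\mathcal K=\ker\varphi$. By (6), read with the bilinear extension of the inner product,

$$W_d(A)=V_d\iff H^0(\mathcal K(d+1))=0 .$$

The bundle $\mathcal E^*=\Omega^1(2)$ is globally generated, and its sections are exactly the skew-symmetric matrices. The results above thus apply with $e=n-1$.

*Case $q=n-1$.* The map $\varphi$ is an isomorphism at a general point. Its kernel is a torsion subsheaf of a vector bundle, so $\mathcal K=0$.

*Case $q\le n-2$ and $q\le d$.* The bundle

$$(\Lambda^{q+1}\mathcal E)(d+1)=\Lambda^{q+1}(\mathcal T(-1))\otimes\mathcal O(d-q)$$

is globally generated, and so is its quotient $\mathcal K(d+1)$. This quotient has rank $n-1-q>0$. Hence $H^0(\mathcal K(d+1))\ne0$.

*Case $d+1\le q\le n-2$.* Put $r=q+1+i$, so that $d+2\le r\le n-1$. The bundle $\mathcal C_i(d+1)$ is a sum of copies of

$$(\Lambda^r\mathcal T)(d+1-2r)\cong\Omega^{n-1-r}(n+d+1-2r).$$

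Case (a) of Bott's formula would require $r<d+2$, and case (c) would require $r>n+d+1$. Neither occurs. Case (b) occurs exactly when $2r=n+d+1$, and the cohomology is then in degree

$$l=n-1-r=i+(q-d-1).$$

At most one term of the resolution therefore has any cohomology. If none does, $H^0(\mathcal K(d+1))=0$. If the $i$-th term does, splitting the resolution into short exact sequences gives $H^0(\mathcal K(d+1))\cong H^i(\mathcal C_i(d+1))$. This group is nonzero exactly when $q=d+1$.

When $q=d+1$, such a term exists exactly when $n+d$ is odd, since $r=(n+q)/2$ then is an integer in $[q+1,n-1]$.

In summary, $W_d(A)=V_d$ if and only if $q=n-1$, or $q\ge d+2$, or $q=d+1$ with $n+d$ even. This condition for $d$ implies the condition for every $d'<d$. □

### B.4 DENOISING

*Proof of Theorem 4.* The symbol $\lesssim$ hides constants depending only on $b,\tau_\pm,\beta$ and, for $L^k$ norms, on $k$. Let $p$ be the density of $y$, and set

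$$s=\nabla\log p,\qquad H=\nabla^2\log p,\qquad a=\Delta p/p=\operatorname{tr}H+\|s\|^2 .$$

The density $p$ is smooth and positive, with Gaussian decay. The functions $s$ and $v$, and all their derivatives, grow at most polynomially. For any smooth $\phi$ with this growth, integration by parts gives

$$\mathbb E\,\Delta\phi=\mathbb E[a\phi]=-\mathbb E\langle s,\nabla\phi\rangle. \tag{8}$$

**Step 1: a typical event.** Differentiating the Gaussian kernel gives

$$s=-\mathbb E[z/\sigma\,|\,y],\qquad a=\mathbb E\big[(\|z\|^2-n)/\tau\,\big|\,y\big],\qquad H=\operatorname{Cov}(z/\sigma\,|\,y)-\mathbb E[1/\tau\,|\,y]\,I .$$

In particular,

$$\|s\|^2\le\mathbb E\big[\|z\|^2\,\big|\,y\big]/\tau_-,\qquad n+\langle y,s\rangle=\mathbb E\big[n-\|z\|^2-\langle x,z\rangle/\sigma\,\big|\,y\big].$$

Conditional Jensen's inequality yields the following bounds for each fixed $k$. The variables $a$, $n+\langle y,s\rangle$ and $\mathbb E[\|z\|^2|y]-n$ have $L^k$ norm $\lesssim\sqrt n$. The variables $\|H\|$, $\|s\|^2$ and $\|y\|^2$ have $L^k$ norm $\lesssim n$.

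By Markov's inequality with $k=16$, outside an event of probability $O(n^{-8})$ we have

$$\|z\|^2\le2n,\qquad\mathbb E[\|z\|^2|y]\le2n,\qquad|\langle y,s\rangle|\ge n/2 .$$

Since $\|s\|\ge|\langle y,s\rangle|/\|y\|$, there is a constant $K\ge1$ such that

$$\mathcal G=\{\rho^2\le K,\ \ 1/K\le\|s\|^2/n\le K\}$$

satisfies $\mathbb P(\mathcal G^c)\lesssim n^{-8}$. By Cauchy–Schwarz, a variable with $L^2$ norm $\lesssim n^4$ has integral $O(1)$ over $\mathcal G^c$. This covers every restriction to $\mathcal G$ below.

**Step 2: regularity of the score.** Let $\omega$ be the density of $\tau$, and let $p_\tau$ be the density of $y$ given $\tau$. The heat equation $\Delta p_\tau=2\partial_\tau p_\tau$ gives $\Delta p=-2\int p_\tau\,\omega'(d\tau)$, where the distributional derivative $\omega'$ has total mass at most $\beta$ in absolute value. The same argument applies to $vp=\int\tau\,\omega(\tau)p_\tau\,d\tau$. Hence

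$$\mathbb E|a|\le2\beta,\qquad\int|\Delta(vp)|\,dy\le2(\tau_+\beta+1). \tag{9}$$

Bochner's identity reads $\frac12\Delta\|s\|^2=\|H\|^2+\langle s,\nabla(a-\|s\|^2)\rangle$. Taking expectations with (8),

$$\mathbb E\|H\|^2=\mathbb Ea^2-\tfrac12\mathbb E\big[a\|s\|^2\big]\lesssim n. \tag{10}$$

The last bound uses (9) and $\|s\|^2\le Kn$ on $\mathcal G$.

Differentiating the Gaussian kernel also gives

$$\mathbb E[x|y]=y+\frac{\nabla(vp)}p=y+vs+\nabla v. \tag{11}$$

By integration by parts, (8) and (9),

$$\mathbb E\|\nabla v\|^2=\tfrac12\mathbb E[v^2a]-\int v\,\Delta(vp)\,dy\lesssim1. \tag{12}$$

**Step 3: a comparison backbone.** Fix $\theta\in C_c^\infty((0,\infty))$ with $\theta(t)=1/t$ on $[1/K,K]$, extended by zero. Define

$$u=\theta(\|s\|^2/n),\qquad g=y+us .$$

We have $\nabla u=\frac2n\theta'(\|s\|^2/n)Hs$, and $\|s\|^2\lesssim n$ wherever $\theta'\ne0$. Therefore

$$\|\nabla u\|^2\lesssim\|H\|^2/n,\qquad\|s\|^2\|\nabla u\|^2\lesssim\|H\|^2 .$$

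It follows that $J_g=I+uH+s\nabla u^\top$ satisfies $\|J_g\|^2\lesssim n+\|H\|^2$. Moreover,

$$\operatorname{div}g=(n-u\|s\|^2)+ua+\langle s,\nabla u\rangle .$$

The first term vanishes on $\mathcal G$ and is $O(n)$ everywhere. By Step 1 and (10),

$$\mathbb E\|\nabla u\|^2\lesssim1,\qquad\mathbb E\|g\|^2+\mathbb E\big[\rho^2\|J_g\|^2\big]+\mathbb E\big[\rho^2(\operatorname{div}g)^2\big]\lesssim n .$$

Proposition 1 now gives, on average over the matchings,

$$\mathbb E\|T_qg-g\|^2\lesssim n/\bar q. \tag{13}$$

**Step 4: every near-minimizer is close to $g$.** Put $\tilde g=g+\nabla u=y+\nabla(pu)/p$. For every smooth divergence-free $h\in L^2(p)$,

$$\mathbb E\langle h,\tilde g-y\rangle=\int\langle h,\nabla(pu)\rangle\,dy=0 .$$

To justify the last equality, insert a cutoff $\eta(y/t)$ and integrate by parts. The remaining term tends to zero as $t\to\infty$, because $u$ is bounded and $\mathbb E\|h\|<\infty$.

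Consequently, $\mathbb E\|h-\tilde g\|^2-\mathcal L(h)$ takes the same value for all such $h$. Both $f$ and $T_qg$ are such fields, and $\mathcal L(f)\le\mathcal L(T_qg)+n\varepsilon$. Thus, for each draw,

$$\mathbb E\|f-\tilde g\|^2\le\mathbb E\|T_qg-\tilde g\|^2+n\varepsilon .$$

Average over the draw, and use (13) together with $\mathbb E\|\nabla u\|^2\lesssim1\le n/\bar q$. We obtain

$$\mathbb E\|f-g\|^2\lesssim n/\bar q+n\varepsilon. \tag{14}$$

**Step 5: reinjection.** Let $\Psi(r)=r\min(1/\tau_-,\,n/\|r\|^2)$, so that $\hat x=y-\hat v\,\Psi(y-f)$. The map $\Psi$ is continuous and equals $r/\tau_-$ on the ball $\|r\|^2\le n\tau_-$. Outside this ball, its Jacobian is $n/\|r\|^2$ times a reflection. Hence $\Psi$ is $1/\tau_-$-Lipschitz, and $\|\Psi\|\le R:=\sqrt{n/\tau_-}$.

On $\mathcal G$ we have $y-g=-ns/\|s\|^2$, so $\Psi(y-g)=-s\min(1,R^2/\|s\|^2)$. There,

$$\|\Psi(y-g)+s\|\le2(\|s\|-R)_+\le\frac2{\sqrt{\tau_-}}\,\mathbb E\Big[\big|\|z\|-\sqrt n\big|\ \Big|\ y\Big].$$

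Since $\mathbb E(\|z\|-\sqrt n)^2\le2$, we get $\mathbb E\|\Psi(y-g)+s\|^2\lesssim1$. The Lipschitz bound and (14) then give

$$\mathbb E\|\Psi(y-f)+s\|^2\lesssim n/\bar q+n\varepsilon. \tag{15}$$

Finally, by (11),

$$\hat x-\mathbb E[x|y]=-(\hat v-v)\,\Psi(y-f)-v\big(\Psi(y-f)+s\big)-\nabla v .$$

The three terms are controlled by $\|\Psi\|\le R$, (15) and (12), respectively. Therefore

$$\mathbb E\|\hat x-x\|^2-\mathrm{MMSE}=\mathbb E\|\hat x-\mathbb E[x|y]\|^2\lesssim n\,\mathbb E(\hat v-v)^2+n/\bar q+n\varepsilon .\qquad\square$$
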